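# Benign Overfitting in Deep ReLU Convolutional Neural Networks for XOR Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural networks can fit mislabeled training data and still predict well. For nonlinear networks trained by gradient methods, proofs of this benign overfitting have required two layers or weights that stay near initialization. We prove it for ReLU convolutional networks of any fixed depth, with every layer trained by gradient flow, on XOR-type data with label noise. For a difference of two deep ReLU stacks with Gaussian hidden weights and polylogarithmic widths, the network interpolates the data. Its excess test error is bounded above and below by exponentials in $n\|\mu\|^4/(\sigma_p^4d)$, which identifies the threshold between benign and harmful overfitting up to constants. This holds when all hidden weight matrices move by order one in operator norm, and the movement need not be small. The main tool is a correlation inequality showing that backpropagation through a trained Gaussian ReLU layer preserves a cone of nonnegative vectors. A second argument proves the upper bound for a single stack of equal widths when its upper layers move by a small constant.

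## 1 Introduction

A predictor overfits benignly if it fits noisy labels exactly and still has nearly optimal test error. Bartlett et al. (2020) characterized this behavior in linear regression. Frei et al. (2022), Cao et al. (2022) and Kou et al. (2023) established it for two-layer networks when the best classifier is linear. Meng, Zou and Cao (2023) treated XOR-type data, on which linear classifiers fail. For moderately correlated signals, they showed that a two-layer ReLU convolutional neural network (CNN) passes from harmful to benign overfitting when

$$S=\frac{n\|\mu\|^4}{\sigma_p^4d}$$

is of constant order. Here $n$ is the sample size, $d$ the dimension, $\|\mu\|$ the signal strength and $\sigma_p$ the noise level. They left deep ReLU networks as an open problem.

Their analysis rests on a feature of two-layer networks: each filter has an output weight of known sign, so one knows in which direction each example pushes it. In a deep network this sign comes from backpropagation through several random matrices, which themselves change during training. Once they have moved by order one, concentration at initialization no longer prevents an example or a signal from losing all of its active neurons.

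We overcome this difficulty and obtain the following results.

1. **A sharp threshold at every depth.** We make each of the two halves of the network of Meng et al. a deep ReLU stack, and train all weights at the same rate. The network interpolates, and its excess test error lies between $C^{-1}e^{-CS}$ and $Ce^{-S/C}$ (Theorem 3.2).
2. **Feature learning in all layers.** The theorem holds for any fixed strength of feature learning. We determine the order of the movement of each upper layer and show that the weights can become arbitrarily larger than at initialization. To our knowledge, this is the first benign overfitting theorem for gradient training of deep nonlinear networks outside the lazy regime.
3. **A single stack.** For the ordinary equal-width architecture with a Gaussian output layer, we prove the same upper bound while the upper layers move by at most a small constant (Theorem 3.3).
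4. **Monotone backpropagation.** We show that the hidden weight updates in the two-stack network are almost entrywise nonnegative (Lemma 4.2). The argument works at finite width and uses neither linearization nor uniqueness of the flow.

Section 2 gives the setting, Section 3 the results and Section 4 the main ideas. Section 5 discusses limitations. The appendices contain the proofs.

### 1.1 Additional Related Works

**Benign overfitting in neural networks.** Xu et al. (2024) study fully connected two-layer networks on XOR clusters. Karhadkar et al. (2024) reduce the required dimension for two-layer leaky ReLU networks. The two works closest to ours address different parts of the problem. Shang et al. (2024) train both layers of a two-layer CNN on linearly separable signals without label flips. Zhu et al. (2023) treat deep ReLU networks under lazy training, assuming that the tangent kernel separates the classes.

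**Feature learning in deep networks.** Yang and Hu (2021) describe infinite-width limits in which all layers learn. Yang et al. (2023) identify this regime with weight updates comparable to the initial weights in operator norm, and we use that criterion. For smooth activations, Chen et al. (2025) show that infinite-width training reaches a global minimum if it converges. These works do not bound the test error of a network that interpolates noise.

**Tools.** We use the sampling argument of Maurey (Pisier, 1981) and the comparison principle for cooperative systems (Smith, 1995). Uniform Gaussianity of low-dimensional projections is known from projection pursuit (Bickel et al., 2018; Montanari and Zhou, 2022), and expanding widths appear in Hand and Voroninski (2018). Lemma A.1 is a single-patch version of the margin monotonicity of Lyu and Li (2020). Lemma F.1 is a gradient stability estimate of the kind proved by Allen-Zhu et al. (2019) and Bartlett et al. (2021). We also use the balancing identity of Du et al. (2018) and the chain rule for backpropagation (Bolte and Pauwels, 2021).

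### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\hat x=x/\|x\|$. Inequalities between vectors, and $\sigma(x)=\max\{x,0\}$, are entrywise. In every dimension, $\mathbf e$ is the unit vector with equal positive entries. The closed convex cone generated by a set is $\operatorname{cone}(\cdot)$. Constants $c,C>0$ may change from line to line, and $c_L,C_L$ depend only on the depth $L$.

## 2 Learning XOR-Type Data with Deep CNNs

We use the data model of Meng et al. (2023).

**Definition 2.1.** Let $u_{+1},u_{-1}\in\mathbb R^d$ have a common norm $\|\mu\|>0$ and angle $\theta$. Draw a uniform clean label $\bar y\in\{\pm1\}$ and a uniform signal $\mu\in\{\pm u_{\bar y}\}$. Independently draw $\xi\sim N(0,\sigma_p^2P)$, where $P$ projects onto the orthogonal complement of $u_{+1},u_{-1}$. The input $x=(x^{(1)},x^{(2)})$ consists of the patches $\mu$ and $\xi$ in random order. The observed label $y$ equals $-\bar y$ with probability $p$, independently, and equals $\bar y$ otherwise.

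For $p<1/2$ the Bayes error is $p$. No linear classifier beats chance, because $(x,y)$ and $(-x,y)$ have the same law.

A *stack* with $L\ge2$ hidden layers of widths $m_1,\dots,m_L$ maps a patch $x\in\mathbb R^d$ to

$$G(x)=\langle v,\phi_L\rangle,\qquad \phi_1=\sigma(W_1x),\qquad \phi_l=\sigma(W_l\phi_{l-1}).$$

We call $W_2,\dots,W_L,v$ the *upper layers*. Initially the matrices have independent entries, with law $N(0,\sigma_0^2)$ in $W_1$ and $N(0,2/m_l)$ in $W_l$ for $l\ge2$. Given an output scale $\alpha>0$, we consider two networks.

- **Two stacks.** Here $f(x)=\alpha\sum_{q=1}^2\big[G_{+1}(x^{(q)})-G_{-1}(x^{(q)})\big]$, and $v(0)=\mathbf e$ in each stack. The network of Meng et al. has this form with $L=1$, $\alpha=m_1^{-1/2}$ and $v$ frozen.
- **One stack.** Here $f(x)=\alpha\sum_{q=1}^2G(x^{(q)})$, and $v(0)\sim N(0,I/m_L)$.

Given $n$ independent examples, define

$$\mathcal L=\frac1n\sum_{i=1}^n\log\big(1+e^{-y_if(x_i)}\big),\qquad \mathrm{Err}=\mathbb P_{(x,y)}\big(yf(x)\le0\big),$$

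$$\gamma=\frac{\sqrt n}{\alpha\sigma_p\sqrt d},\qquad s_0=\alpha\sigma_0\sigma_p\sqrt{dm_1}.$$

The parameter $\gamma$ measures the strength of feature learning in the upper layers, and $s_0$ is the initial size of the rescaled features. All weights $\Theta$ follow the gradient flow $\dot\Theta=-\gamma^2\nabla\mathcal L$. The factor $\gamma^2$ only fixes the unit of time.

We treat the kinks of the ReLU as follows. A *gate matrix* for a vector $h$ is a diagonal $0/1$ matrix with entry $1$ where $h>0$ and $0$ where $h<0$. A *gate pattern* for a patch is a choice of gate matrix for the preactivation of each layer. A *solution* is an absolutely continuous curve that satisfies the flow equation almost everywhere, with the gradient of $G$ at each distinct patch replaced by a measurable convex combination of the backpropagated gradients of its gate patterns.

This is an upper semicontinuous differential inclusion with compact convex values, so local solutions exist (Aubin and Cellina, 1984). They are global by the energy identity (A.2). Limits of gradient descent with vanishing step size are solutions. Our theorems hold for all solutions simultaneously.

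## 3 Main Results

Fix a horizon $T\ge3$ and $\delta\in(0,1)$, and put $\Lambda=\log(nT/\delta)+|\log s_0|$. Both theorems use the following condition, with the constant $C$ of the theorem.

**Condition 3.1.**

1. The dimension satisfies $d\ge C\max\{n^2\Lambda^5,\ n\|\mu\|^2\sigma_p^{-2}\Lambda\}$.
2. The sample size and first width satisfy $n\ge C\log(2/\delta)$ and $m_1\ge C\log(n/\delta)$.
3. The initialization satisfies $0<s_0\le\sqrt{n/d}$.

Up to logarithmic factors, these requirements also appear in the two-layer analysis of Meng et al. They allow both $S\to0$ and $S\to\infty$.

### 3.1 Two Stacks with Feature Learning in Every Layer

**Theorem 3.2.** For all $L\ge2$ and $R\ge1$ there is $C=C(L,R)$ with the following property. Consider the two-stack network under Condition 3.1, and suppose that

$$m_l\ge C\Lambda^5m_{l-1}\ \ (2\le l\le L),\qquad \gamma\log(1+T)\le R,\qquad p,\ |\cos\theta|\le c_LR^{-4L}.$$

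With probability at least $1-\delta$, every solution satisfies the following for all $t\in[C,T]$.

1. The loss satisfies $\mathcal L\le C/t$, and $y_if(x_i)>0$ for every $i$.
2. The test error satisfies
$$C^{-1}e^{-CS}\le \mathrm{Err}-p\le Ce^{-S/C}.$$
3. In both stacks, every upper layer $W$ satisfies
$$C^{-1}(\gamma\log t)^2\le\|W(t)-W(0)\|\le C(\gamma\log t)^2.$$
Moreover, the largest operator norm of an upper layer is at least $c_L(\gamma\log t)^{1/(L+1)}$.

For fixed $L$ and $R$, the interpolating network therefore approaches the Bayes error if and only if $S\to\infty$. If $T$, $1/\delta$ and $1/s_0$ are polynomial in $d$, all widths can be polylogarithmic in $d$.

The upper layers start with operator norm at most $2$, and $\alpha$ can be chosen so that $\gamma\log(1+T)=R$. By part 3, each of them then moves by an amount that does not vanish as $n$, $d$ and the widths grow. Taking $R$ large makes the largest norm as large as desired.

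### 3.2 One Stack with Equal Widths

**Theorem 3.3.** For every $L\ge2$ there is $C=C(L)$ with the following property. Consider the one-stack network with $m_1=\dots=m_L$ under Condition 3.1. Suppose that $\cos\theta=0$, $p\le1/C$ and $\gamma\log(1+T)\le1/C$. With probability at least $1-\delta$, every solution satisfies the following for all $t\in[C,T]$.

1. The loss satisfies $\mathcal L\le C/t$, and $y_if(x_i)>0$ for every $i$.
2. The test error satisfies $\mathrm{Err}\le p+Ce^{-S/C}$.
3. In every layer, the feature vector of every training noise patch has grown in norm by a factor of at least $C^{-1}\sqrt{d/n}$.

When $\alpha\sigma_p\ge1$, the restriction on $\gamma$ follows from Condition 3.1. Part 3 shows that the features leave their initial values in this setting too.

## 4 Overview of Proof Technique

**Dynamics of a single patch.** Distinct patches are nearly orthogonal, except for the pairs $\pm u_j$, whose first-layer features have disjoint supports. The feature vector of each patch therefore performs approximate gradient ascent or descent on the function computed by the upper layers.

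Suppose that this function keeps a gradient of constant size. Then noise outputs grow like $\log t$ and signal outputs like $\kappa\log t$, where

$$\kappa=\frac{n\|\mu\|^2}{\sigma_p^2d}=\sqrt{S}\,\sqrt{n/d}.$$

A fresh noise patch has output of order at most $\sqrt{n/d}\,\log t$. Comparing the last two quantities gives the threshold. The main task is to keep the gradient from vanishing.

**Monotone backpropagation.** In the two-stack network, each stack is trained almost entirely by examples of its own class. If its backpropagated vectors are nonnegative, then its weights increase entrywise and its initially active neurons stay active. The difficulty is that the initial matrices have entries of both signs. We use the following property of tall Gaussian matrices.

**Definition 4.1.** A matrix $W\in\mathbb R^{m\times m'}$ is *$(k,\epsilon)$-Gaussian* if the following holds for all $x_1,\dots,x_k$ of norm at most one. A uniformly random row $w_r$ of $\sqrt m\,W$ can be coupled with $w\sim N(0,2I)$ so that $\mathbb E\sum_{i\le k}\langle w_r-w,x_i\rangle^2\le\epsilon^2$.

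In the next lemma, an index $\omega$ stands for one example at one time.

**Lemma 4.2.** For all $Q\ge1$ and $\epsilon\in(0,1)$ there are $k$ and $\epsilon'\in(0,\epsilon)$ such that the following holds in all dimensions. Let $W(t)$, $0\le t\le\tau$, be matrices of norm at most $Q$, where $W(0)$ is $(k,\epsilon')$-Gaussian. Let $(\Omega,\varpi)$ be a measure space of total mass at most $Q$. Attach measurably to each $\omega$ a time $t_\omega\in[0,\tau]$, a unit vector $x_\omega\ge0$, a vector $b_\omega$ of norm at most $Q$, and a gate matrix $D_\omega$ for $W(t_\omega)x_\omega$. Put $\phi_\omega=\sigma(W(t_\omega)x_\omega)$ and $\chi_\omega=D_\omega b_\omega$. Suppose that, for all $\omega$ and $t$:

(i) $\langle\mathbf e,x_\omega\rangle\ge1/Q$ and $\langle\mathbf e,\phi_\omega\rangle\ge1/Q$;

(ii) $\big\|W(t)-W(0)-\int_{t_\omega<t}\chi_\omega x_\omega^\top\,d\varpi\big\|_F\le\epsilon'$;

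(iii) $b_\omega$ is within $\epsilon'$ of $\operatorname{cone}(\{\mathbf e\}\cup\{\phi_{\omega'}:t_{\omega'}\le t_\omega\})$.

Then, for every $\omega$, the vector $W(t_\omega)^\top\chi_\omega$ is within $\epsilon$ of $\operatorname{cone}\{x_{\omega'}:t_{\omega'}\le t_\omega\}$.

The conclusion supplies hypothesis (iii) for the layer below, so the lemma iterates through the stack. The reason it holds is that, under (iii), a neuron with larger initial preactivations receives larger updates at all later times. Its backpropagated value is thus an increasing function of its initial weights, and is positively correlated with them. Sampling reduces each neuron's history to boundedly many directions, which makes small widths sufficient.

**Monotonicity of a normalized output.** The one-stack network has no such sign structure. There we use that the output of a patch, divided by the norm of its feature vector, can hardly decrease under gradient ascent. A local estimate at initialization shows that this ratio reaches a positive constant. By homogeneity, it then bounds the gradient from below.

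## 5 Conclusions

The threshold $n\|\mu\|^4\asymp\sigma_p^4d$ for benign overfitting on XOR data persists at every fixed depth in two-stack ReLU CNNs, even when all layers move far from initialization.

Several restrictions remain. We analyze gradient flow and give no explicit step size. The constants depend on $L$ and $R$, and the flip probability and signal correlation must be small. In particular, the highly correlated regime of Meng et al. is not covered. For one stack, a matching lower bound and the case of large upper-layer movement remain open.

## A Dynamics of Patch Features

Rescale each patch to $z=x/(\sigma_p\sqrt d)$, and put $U=\alpha\sigma_p\sqrt d\,W_1$. The entries of $U(0)$ have law $N(0,s_0^2/m_1)$. The training patches are the noise patches $z_1,\dots,z_n$ and four signal patches of squared norm $\kappa/n$.

From now on, features are computed from $\phi_1=a_z:=\sigma(Uz)$. Let $F_t(a)$ be the output of a stack at time $t$ as a function of $a\ge0$. Each stack has a sign $j$, with $j=1$ for a single stack. The network output is the sum, over the two patches, of $\Phi(z)=\sum_jjF_{j,t}(a_{j,z})$. We usually omit the stack index. Define

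$$\lambda_i=\frac1{1+e^{y_if(x_i)}},\qquad \bar\lambda=\frac1n\sum_i\lambda_i,\qquad A_i(t)=\int_0^t\lambda_i,\qquad \rho_z=\sum_{i:\,x_i\text{ contains }z}y_i\lambda_i,$$

and put $M_t=\log(1+t)$ and $s_t=s_0+M_t$.

For a gate pattern $(D_l)$, set $b_L=v$, $\chi_l=D_lb_l$ and $b_{l-1}=W_l^\top\chi_l$. Let $\bar b_l$ and $\bar\chi_l$ be the averages over patterns used by the solution. The flow reads

$$\dot U=j\sum_z\rho_z\bar\chi_{1,z}z^\top,\qquad \dot W_l=\frac{j\gamma^2}n\sum_z\rho_z\bar\chi_{l,z}\phi_{l-1,z}^\top,\qquad \dot v=\frac{j\gamma^2}n\sum_z\rho_z\phi_{L,z}.\tag{A.1}$$

An absolutely continuous function has derivative zero almost everywhere on its zero set. Hence the chain rule holds at almost every time for every gate pattern. In particular,

$$-\dot{\mathcal L}=\sum_{\text{stacks}}\Big(\frac1n\|\dot U\|_F^2+\gamma^{-2}\|\dot v\|^2+\gamma^{-2}\sum_{l\ge2}\|\dot W_l\|_F^2\Big).\tag{A.2}$$

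Suppose that the upper layers have norm at most $B\ge2$. Put $K=B^L$ and $V=\|\dot v\|+\sum_{l\ge2}\|\dot W_l\|_F$. Then $\|b_l\|\le K$, and $F_t$ is $K$-Lipschitz. Let $g_z$ be the restriction of $\bar b_{1,z}$ to the support of $a_z$. For a signal patch, $\bar\chi_{1,-z}$ vanishes on this support. Thus (A.1) gives, for every training patch,

$$\dot a_z=j\rho_z\|z\|^2g_z+\zeta_z,\qquad \|\zeta_z\|\le K\sum_{z'\ne\pm z}|\rho_{z'}\langle z,z'\rangle|.\tag{A.3}$$

Homogeneity and the chain rule give

$$F_t(a_z)=\langle g_z,a_z\rangle=\langle b_l,\phi_l\rangle,\qquad \Big|\frac d{dt}F_t(a_z)-\langle g_z,\dot a_z\rangle\Big|\le KV\|a_z\|.\tag{A.4}$$

**Lemma A.1.** Fix a patch and a sign $y$. Suppose that $a=a_z\ne0$ and $r:=yj\rho_z\|z\|^2\ge0$. Put $E=yF_t(a)/\|a\|$ and $g^\perp=yg_z-E\hat a$. Then $\|g^\perp\|^2=\|g_z\|^2-E^2$, and

$$\dot E\ge\frac{r\|g^\perp\|^2-K\|\zeta_z\|}{\|a\|}-KV,\qquad \Big\|\frac{d\hat a}{dt}\Big\|\le\frac{r\|g^\perp\|+\|\zeta_z\|}{\|a\|}.$$

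*Proof.* By (A.4), $g^\perp$ is the component of $yg_z$ orthogonal to $a$, and $\dot E\ge\langle g^\perp,\dot a\rangle/\|a\|-KV$. Also $d\hat a/dt=(I-\hat a\hat a^\top)\dot a/\|a\|$. Substitute $\dot a=ryg_z+\zeta_z$. ∎

## B Concentration

**Lemma B.1.** Fix $k$, $\epsilon_0>0$ and $p_0\in(0,1/8]$, and put $\beta=\epsilon_0\Lambda^{-2}$. Suppose that $p\le p_0$ and that Condition 3.1 holds with a large enough $C=C(L,k,\epsilon_0,p_0)$. Then $s_0\le\beta$, $\kappa\le\epsilon_0/\Lambda$ and $1\le M_T\le\Lambda$. With probability at least $1-\delta/2$, the following hold.

1. We have $\|z_i\|^2\in[3/4,5/4]$, and $|\langle z_i,z_{i'}\rangle|\le\beta/n$ for $i\ne i'$.
2. Each signal occurs in at least $n/8$ unflipped examples, and at most $2p_0n$ labels are flipped.
3. We have $\|U(0)\|_F\le2s_0\sqrt d$. Every training patch satisfies $\|U(0)z\|\le2s_0\|z\|$, $\|a_z(0)\|\ge s_0\|z\|/2$ and $\langle\mathbf e,\hat a_z(0)\rangle\ge1/2$.
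4. Under the width condition of Theorem 3.2, each $W=W_l(0)$ with $l\ge2$ has norm at most $2$ and is $(k,\epsilon_0)$-Gaussian. For all unit vectors $x$,
$$\big|\|\sigma(Wx)\|-1\big|\le\beta,\qquad \big|\langle\mathbf e,\sigma(Wx)\rangle-\pi^{-1/2}\big|\le\beta.$$

*Proof.* The deterministic claims follow from Condition 3.1. Items 1–3 follow from the inequalities of Hoeffding and Bernstein and a union bound. In item 3, $\langle\mathbf e,\hat a_z(0)\rangle$ concentrates at $\pi^{-1/2}>1/2$.

For item 4, let $W$ be $m\times m'$. The norm bound is the standard one for tall Gaussian matrices. For fixed $x$, the two displayed bounds with $\beta/2$ fail with probability at most $Ce^{-cm\beta^2}$. A net of size $(C/\beta)^{m'}$ extends them to all $x$.

Next let $X$ have columns $x_1,\dots,x_k$. Let $\mathcal W(X)$ be the quadratic Wasserstein distance between the empirical law of the $X^\top w_r$ and the law of $X^\top w$. Its mean tends to zero as $m\to\infty$, uniformly in $X$ and $m'$. Indeed, it is at most $\sqrt{2k}$ times the corresponding mean for a standard Gaussian in $\mathbb R^k$.

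Moreover, $\mathcal W(X)$ is $\sqrt{2k/m}$-Lipschitz in the standardized entries of $W$. When $\|W\|\le2$, it is $4$-Lipschitz in $X$ for the Frobenius norm. Gaussian concentration and a net of size $(Ck/\epsilon_0)^{km'}$ give $\sup_X\mathcal W(X)\le\epsilon_0$ with the required probability. ∎

We work on this event with $\epsilon_0\le1/4$. The Gram matrix of $z_1,\dots,z_n$ then has eigenvalues in $[1/2,2]$.

## C Proof of Lemma 4.2

Constants in this section depend only on $Q$. We will choose $\eta\in(0,1)$ small, then an integer $N$ large, and then $\epsilon'$ small. We take $k=(N+1)^2+1$.

Fix $\omega_0$, and discard all indices with a later time. We abbreviate a subscript $\omega_q$ by $q$. Let $\mathcal C$ be the cone generated by the remaining $x_\omega$.

**Step 1: reduction to the initial matrix.** By (iii), the negative part of each $\chi_\omega$ has norm at most $\epsilon'$. Hence $\langle\chi_\omega,\chi_0\rangle\ge-2Q\epsilon'$. By (ii), $(W(t_0)-W(0))^\top\chi_0$ is within $C\epsilon'$ of $\mathcal C$.

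The distance from a vector $y$ to $\mathcal C$ is the supremum of $-\langle\nu,y\rangle$ over all $\nu$ with $\|\nu\|\le1$ and $\langle\nu,x_\omega\rangle\ge0$ for every $\omega$. Fix such a $\nu$. It suffices to prove

$$\langle W(0)\nu,\chi_0\rangle=\mathbb E_r\big[\langle w_r,\nu\rangle\sqrt m\,\chi_{0,r}\big]\ge-\epsilon/2,\tag{C.1}$$

where $r$ is a uniformly random row index.

**Step 2: sampling.** Let $|\varpi|$ be the remaining mass. Draw $\omega_1,\dots,\omega_N$ independently from $\varpi/|\varpi|$, or take them equal to $\omega_0$ if the mass is zero. For each row, symmetrize, order the samples by time, and apply Doob's $L^2$ inequality. Summing over rows gives

$$\mathbb E\sum_r\sup_t\Big\|\frac{|\varpi|}N\sum_{q\ge1:\,t_q<t}\chi_{q,r}x_q-\int_{t_\omega<t}\chi_{\omega,r}x_\omega\,d\varpi\Big\|^2\le\frac{16Q^4}N.\tag{C.2}$$

Fix samples for which this bound holds.

For $0\le q\le N$, the vector $b_q$ is within $2\epsilon'$ of a finite nonnegative combination of the generators in (iii). Taking the inner product with $\mathbf e$ and using (i) shows that the coefficients sum to at most $C$. The generators have norm at most $Q$. Sampling $N$ of them in proportion to their coefficients gives a combination $\tilde b_q$ with at most $N$ terms, the same coefficient sum, and

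$$\|b_q-\tilde b_q\|\le2\epsilon'+CN^{-1/2}.\tag{C.3}$$

Let $\mathcal S$ consist of $\omega_0,\dots,\omega_N$ and the indices of the sampled generators. Then $|\mathcal S|\le(N+1)^2$. Put $h_{r,\omega}=\sqrt m\,(W(t_\omega)x_\omega)_r$. We have $\sqrt m\,\tilde b_{q,r}=B_q(h_r)$, where

$$B_q(h)=c_q+\sum_{\omega\in\mathcal S:\,t_\omega\le t_q}c_{q\omega}\,\sigma(h_\omega)$$

has nonnegative coefficients with sum at most $C$.

Couple $r$ with $w\sim N(0,2I)$ as in Definition 4.1, for the vectors $\nu$ and $(x_\omega)_{\omega\in\mathcal S}$. For all $\omega\in\mathcal S$,

$$\Big|h_{r,\omega}-\langle w,x_\omega\rangle-\frac{|\varpi|}N\sum_{q\ge1:\,t_q<t_\omega}\langle x_q,x_\omega\rangle D_{q,rr}B_q(h_r)\Big|\le\Delta,\tag{C.4}$$

where $\|\Delta\|_{L^2}\le C(N^{-1/2}+N\epsilon')$. Here the error in (ii) contributes at most $|\mathcal S|^{1/2}\epsilon'$ and the coupling at most $\epsilon'$. The other two errors are bounded by (C.2) and (C.3).

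**Step 3: an ideal neuron.** For $\omega\in\mathcal S$, define recursively in order of time

$$H_\omega(w)=\langle w,x_\omega\rangle+\frac{|\varpi|}N\sum_{q\ge1:\,t_q<t_\omega}\langle x_q,x_\omega\rangle\,\mathbf 1\{H_q(w)>0\}\,B_q(H(w)).$$

Put $\Psi(w)=\mathbf 1\{H_0(w)>0\}B_0(H(w))$.

All coefficients in this recursion are nonnegative. Therefore $H$ and $\Psi$ are nondecreasing functions of the numbers $\langle w,x_\omega\rangle$. In particular, $\Psi$ is nondecreasing in the directions $\nu$ and $\mathbf e$.

The norms $Y_q=\|B_q(H(w))\|_{L^2}$ satisfy $Y_q\le C+\frac CN\sum_{t_{q'}<t_q}Y_{q'}$. The discrete Grönwall inequality gives $\|\Psi\|_{L^2}\le C$, uniformly in $N$. Reflecting $w$ in the hyperplane $\nu^\perp$ and using monotonicity gives

$$\mathbb E\big[\langle w,\nu\rangle\Psi(w)\big]\ge0.\tag{C.5}$$

The density of $w\pm\eta\mathbf e$ relative to that of $w$ differs from $1$ by at most $C\eta$ in $L^4$. A change of variables and Hölder's inequality then give

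$$\mathbb E\big[|\langle w,\nu\rangle|\,\big(\Psi(w+\eta\mathbf e)-\Psi(w-\eta\mathbf e)\big)\big]\le C\eta.\tag{C.6}$$

**Step 4: comparison.** On the event $\Delta<\eta/Q$, we claim that

$$H_\omega(w-\eta\mathbf e)<h_{r,\omega}<H_\omega(w+\eta\mathbf e)\qquad(\omega\in\mathcal S).$$

Argue by induction on time. The strict inequalities at earlier times order both the gates and the values $B_q$ in (C.4), including gates at zero preactivations. The shift contributes $\eta\langle\mathbf e,x_\omega\rangle\ge\eta/Q$, which exceeds the error. This proves the claim.

On this event, both $\psi:=D_{0,rr}B_0(h_r)$ and $\Psi(w)$ lie between $\Psi(w-\eta\mathbf e)$ and $\Psi(w+\eta\mathbf e)$. Both have $L^2$ norm at most $C$. Use (C.6) on the event and Hölder's inequality off it. With (C.5), this gives

$$\mathbb E[\langle w,\nu\rangle\psi]\ge-C\eta-C\,\mathbb P(\Delta\ge\eta/Q)^{1/4}.$$

By (C.3) and the coupling, this expectation differs from the one in (C.1) by at most $C(N^{-1/2}+\epsilon')$. Finally, $\mathbb P(\Delta\ge\eta/Q)\le Q^2\|\Delta\|_{L^2}^2/\eta^2$. Choosing $\eta$, $N$ and $\epsilon'$ in this order proves (C.1). ∎

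## D Scale Analysis for Two Stacks

Assume the hypotheses of Theorem 3.2, so that $\gamma\le\gamma M_T\le R$. Write $a_i$ for the feature of $z_i$ in stack $y_i$, and $a_i'$ for its feature in the other stack.

Put $c_0=2^{-L}$. The other constants are chosen in the following order:

- $B=C_LR\ge3$ in Lemma D.1, and $\vartheta\le1/8$ in Lemma D.3;
- $\epsilon_1=\min\{1/200,1/(4B)\}$ and $p_0=c_0^4/(384K^4)$, where $K=B^L$;
- a sufficiently small $\epsilon_2$;
- $k$, and a sufficiently small $\epsilon_0$, for Lemma B.1.

Note that $p_0\ge c_LR^{-4L}$. In this section and the next, $c$ and $C$ depend on $L$ and $R$ but not on $\epsilon_2$ or $\epsilon_0$.

Let $\tau\le T$ be the largest time such that the following hold on $[0,\tau]$ in both stacks.

**(H1)** Every upper layer has norm at most $B$.

**(H2)** For every upper layer $W$, the entrywise negative part of $W(t)-W(0)$ has Frobenius norm at most $\epsilon_1$.

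**(H3)** $\langle\mathbf e,a_i\rangle\ge\vartheta\|a_i\|$ for every $i$.

The next three lemmas show that all three hold strictly on $[0,\tau]$. By continuity, this proves $\tau=T$.

We first record a consequence of (H2). For a unit vector $x\ge0$ and $l\ge2$,

$$\sigma(W_l(t)x)\ge\sigma(W_l(0)x)-\iota\quad\text{for some }\iota\ge0\text{ with }\|\iota\|\le\epsilon_1.\tag{D.1}$$

By Lemma B.1, $\langle\mathbf e,\sigma(W_l(t)x)\rangle\ge1/2$. Hence $\|\phi_l\|\ge\|\phi_{l-1}\|/2$ and $\langle v,\phi_L\rangle\ge(1/2-\epsilon_1B)\|\phi_{L-1}\|$. Consequently,

$$c_0\|a\|\le F_t(a)\le K\|a\|\qquad\text{for all }a\ge0\text{ and }t\le\tau.\tag{D.2}$$

**Lemma D.1.** The following hold on $[0,\tau]$, with constants independent of $\vartheta$.

1. $M_t/(2K^2)\le A_i\le2M_t/c_0^2$, and $|y_if(x_i)-F_t(a_i)|\le1$.
2. $cs_t\le\|a_i\|\le Cs_t$ and $\|a_i'\|\le C(s_0+\beta M_t)$. Every signal feature has norm at most $C(s_0+\kappa M_t)$.
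3. $\mathcal L\le C_L/(1+t)$, and (H1) holds strictly.

*Proof.* Put $A=\max_iA_i$. We first work until some $a_i$ vanishes or $A$ reaches $3\Lambda/c_0^2$. We have $\|\zeta_{z_i}\|\le K\beta\bar\lambda$. By (A.3), (A.4) and (D.2),

$$\frac{s_0}3+\frac{c_0}2A_i-K\beta A\le\|a_i\|\le3s_0+2KA_i+K\beta A.$$

In the other stack, the example's own gradient decreases the feature norm, so $\|a_i'\|\le3s_0+K\beta A$. By (A.1), each signal feature has norm at most $2s_0+K\kappa A$.

The quantities $s_0$, $\beta A$ and $\kappa A$ are at most $C\epsilon_0$. Hence $|y_if(x_i)-F_t(a_i)|\le1$ and

$$\tfrac12c_0^2A_i-1\le y_if(x_i)\le2K^2A_i+1.$$

It follows that $\frac14e^{-2K^2A_i}\le\dot A_i\le e^{1-c_0^2A_i/2}$. Integration gives item 1, and item 2 follows. These bounds exclude both stopping events.

Every margin is at least $-1$, so each $\lambda_i$ is at least half the loss of example $i$. By (A.4) and (D.2), $\|\bar\chi_{1,z_i}\|\ge c_0$ in stack $y_i$. Signal patches are orthogonal to noise patches. The Gram matrix bound and (A.2) therefore give

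$$-\dot{\mathcal L}\ge\frac{c_0^2}{2n}\sum_i\lambda_i^2\ge\frac{c_0^2}8\mathcal L^2.$$

Since $\mathcal L(0)\le2$, we obtain $\mathcal L\le C_L/(1+t)$. By (A.2), Cauchy–Schwarz with weight $1+t$, and integration by parts, each upper layer moves by at most

$$\gamma\int_0^t(-\dot{\mathcal L})^{1/2}\le\gamma M_t^{1/2}\Big(\mathcal L(0)+\int_0^t\mathcal L\Big)^{1/2}\le C_L'R.$$

The constant $C_L'$ does not depend on $B$. Take $B=(3+C_L')R$. ∎

By (A.1) and Lemma D.1,

$$\int_0^tV\le C(\gamma s_t)^2.\tag{D.3}$$

**Lemma D.2.** Let $t\le\tau$. For every $i$, every $l\ge1$ and every gate pattern of $z_i$ in stack $y_i$, the negative part of $b_l$ has norm at most $\epsilon_2$. Moreover, (H2) holds strictly.

*Proof.* Fix a stack $j$ and a layer $l\ge2$. Let $\Omega$ consist of triples $\omega=(i,t,\text{gate pattern})$ with $y_i=j$ and $t\le\tau$. Put $x_\omega=\hat\phi_{l-1,z_i}(t)$, and let $b_\omega$ and $D_\omega$ be the corresponding $b_l$ and $D_l$. Let $\varpi$ be the measure

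$$\frac{\gamma^2}n\,\lambda_i\,\|\phi_{l-1,z_i}\|\,dt,$$

multiplied by the weights that the solution gives to the patterns. Its mass is at most $C\gamma^2M_Ts_T\le C$.

By (A.1), the remainder in hypothesis (ii) of Lemma 4.2 comes only from signal patches and from noise patches of the other class. By Lemma D.1, its norm at time $t$ is at most

$$C\gamma^2M_t\big(s_0+(\beta+\kappa)M_t\big)\le C\epsilon_0\gamma^2M_t(1+M_t)\le C\epsilon_0.\tag{D.4}$$

For hypothesis (i), we have $\langle\mathbf e,\phi_\omega\rangle\ge1/2$. We also have $\langle\mathbf e,x_\omega\rangle\ge1/(2B)$ if $l\ge3$, and $\langle\mathbf e,x_\omega\rangle\ge\vartheta$ if $l=2$. Thus one value $Q=Q(L,R)$ serves for all layers.

Let $\mathcal K_l(t)$ be the cone generated by $\mathbf e$ and the vectors $\phi_{l,z_i}(t')$ with $y_i=j$ and $t'\le t$. The estimate (D.4) also applies to $v$, so $b_L=v(t)$ is within $C\epsilon_0$ of $\mathcal K_L(t)$.

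Set $\epsilon^{(1)}=\epsilon_2$. For $l\ge2$, let $\epsilon^{(l)}$ be the value $\epsilon'$ that Lemma 4.2 assigns to $\epsilon^{(l-1)}$. Let $k$ be the largest of the associated integers, and take $C\epsilon_0\le\epsilon^{(L)}$. Applying the lemma for $l=L,\dots,2$ shows that every $b_l$ is within $\epsilon^{(l)}\le\epsilon_2$ of $\mathcal K_l(t)$.

These cones consist of nonnegative vectors, which proves the first claim. The negative parts in (H2) then have norm at most $C(\epsilon_2+\epsilon_0)<\epsilon_1$. ∎

**Lemma D.3.** For a suitable $\vartheta=\vartheta(L,R)>0$, (H3) holds strictly on $[0,\tau]$.

*Proof.* Fix a small $c_1=c_1(L,R)$. We may assume $\gamma s_0<c_1$. Let $t_1$ be the last time in $[0,\tau]$ with $\gamma s_t\le c_1$. Cut $[0,t_1]$ at the times where $s_t=2^{-h}s_{t_1}$ for an integer $h$. This gives at most $C\Lambda$ intervals.

Consider one interval, with right endpoint $t$, and apply Lemma A.1 to $a_i$ with $y=1$. By Lemma D.1, the integrals over this interval satisfy

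$$\int\frac r{\|a_i\|}\le C,\qquad \int\frac{\|\zeta_{z_i}\|}{\|a_i\|}\le C\beta.$$

By Lemma B.1(4) and (D.3), $E$ stays within $C(\beta+(\gamma s_t)^2)$ of $\pi^{-1/2}$. Integrating the first inequality of Lemma A.1 yields

$$\int\frac{r\|g^\perp\|^2}{\|a_i\|}\le C\big(\beta+(\gamma s_t)^2\big).$$

By the second inequality and Cauchy–Schwarz, $\hat a_i$ moves by at most $C(\sqrt\beta+\gamma s_t)$ on the interval. Summing over intervals bounds its total movement by $C(\sqrt{\epsilon_0}+c_1)\le1/4$. Thus $\langle\mathbf e,\hat a_i\rangle\ge1/4$ on $[0,t_1]$.

For $t_1<t\le\tau$, Lemma D.2 and (A.3) give

$$\langle\mathbf e,a_i(t)\rangle\ge\tfrac14\|a_i(t_1)\|-C(\epsilon_2+\beta)M_t.$$

Here $s_t\le2R/\gamma=(2R/c_1)s_{t_1}$. Hence $\langle\mathbf e,\hat a_i(t)\rangle\ge c_2-C(\epsilon_2+\beta)$, where $c_2>0$ does not depend on $\vartheta$. Take $\vartheta=\min\{1/8,c_2/2\}$. ∎

Therefore $\tau=T$.

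## E Proof of Theorem 3.2

Part 1 follows from Lemma D.1 and (D.2).

**Signal learning.** Let $z$ be a signal patch with clean label $\bar y$. We claim that

$$\bar y\,\Phi(z)\ge c\kappa M_t-Cs_0.\tag{E.1}$$

Apply (A.3), (A.4), (D.2) and Lemma D.1(1). In either stack, flipped examples and the correlated signal together change $\|a_z\|$ by at most $J\kappa M_t$, where

$$J=\frac{2K(2p_0+|\cos\theta|)}{c_0^2}\le\frac{c_0^2}{64K^3}.$$

At least $n/8$ unflipped examples contain $z$. They increase the feature norm in stack $\bar y$ and decrease it in the other stack. Thus

$$\|a_{\bar y,z}(t)\|\ge\|a_{\bar y,z}(0)\|+\Big(\frac{c_0}{16K^2}-J\Big)\kappa M_t,\qquad \|a_{-\bar y,z}(t)\|\le2s_0+J\kappa M_t.$$

The first bound holds until the feature vanishes, and it shows that this never happens. Now (D.2) gives (E.1).

**Upper bound on the test error.** Let $t\ge1$. The Gram matrix bound gives

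$$\|UP\|_F\le2s_0\sqrt d+C\sqrt n\max_iA_i\le C\sqrt n\,M_t.$$

A fresh noise patch $z\sim N(0,P/d)$ therefore satisfies

$$\mathbb E\|Uz\|^2\le C(n/d)M_t^2.\tag{E.2}$$

We may assume that $S$ exceeds a large constant, since the bound is otherwise trivial. As $s_0\le\kappa/\sqrt S$, the right side of (E.1) is then at least $c\kappa M_t/2$. Hence $\bar yf(x)\le0$ requires $\|Uz\|\ge c\sqrt S\sqrt{n/d}\,M_t$ in some stack.

Every nonzero centered Gaussian vector $X$ satisfies $\mathbb E\exp\big(\|X\|^2/(4\mathbb E\|X\|^2)\big)\le\sqrt2$. With (E.2), this gives

$$\mathrm{Err}\le p+\mathbb P(\bar yf(x)\le0)\le p+Ce^{-cS}.$$

**Lower bound on the test error.** Put $z_*=n^{-1/2}\sum_{y_i=1}z_i$. The gradient of a patch vanishes at its negative preactivations. By (A.1),

$$\|\sigma(-U_{+1}z_i)\|\le C(s_0+\beta M_t).$$

With (H3) and Lemma D.1, this gives $\langle\mathbf e,U_{+1}z_*\rangle\ge c\sqrt n\,M_t$ for $t\ge1$. Subadditivity of $\sigma$ gives

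$$\|\sigma(U_{-1}z_*)\|\le n^{-1/2}\sum_{y_i=1}\|a_i'\|\le C\epsilon_0\sqrt n\,M_t.$$

Since $\|z_*\|\le2$, (D.2) implies $\Phi(\hat z_*)\ge c\sqrt n\,M_t$.

Write a fresh noise patch as $z=Z\hat z_*/\sqrt d+z'$, with $Z\sim N(0,1)$ independent of $z'$. By (E.2) and Markov's inequality, $\sum_j\|U_jz'\|\le C\sqrt{n/d}\,M_t$ with probability at least $1/2$. By Lemma D.1, a signal patch contributes at most $C(1+\sqrt S)\sqrt{n/d}\,M_t$ in absolute value. On this event, for $Z\ge0$,

$$f(x)\ge\big(cZ-C(1+\sqrt S)\big)\sqrt{n/d}\,M_t.$$

The clean label is independent of the noise and equals $-1$ with probability $1/2$. The Gaussian tail lower bound gives $\mathbb P(\bar yf(x)\le0)\ge ce^{-CS}$. Since $\mathrm{Err}\ge p+(1-2p)\mathbb P(\bar yf(x)\le0)$, part 2 follows.

**Movement of each layer.** The upper bound in part 3 is (D.3). For the lower bound, use the notation of Lemma D.2. We first show that $\langle\mathbf e,\chi_\omega\rangle\ge c$.

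By (A.4) and (D.2), $\|b_\omega\|\ge c_0/K$. So $b_\omega$ is within $2\epsilon_2$ of a nonnegative combination of $\mathbf e$ and vectors $\phi_{\omega'}$ whose coefficients sum to at least $c$.

For each such generator $u$, we have $D_\omega u\ge\min\{\phi_\omega,u\}$ entrywise. By (D.1) and Definition 4.1,

$$\langle\mathbf e,D_\omega u\rangle\ge\mathbb P\big(\langle w,x_\omega\rangle\ge1,\ \langle w,x_{\omega'}\rangle\ge1\big)-\epsilon_0-2\epsilon_1\ge\frac1{40},$$

where we take $\omega'=\omega$ if $u=\mathbf e$. The two Gaussians are nonnegatively correlated, so the probability is at least $\mathbb P(N(0,2)\ge1)^2>0.05$. This proves $\langle\mathbf e,\chi_\omega\rangle\ge c$.

By Lemma D.1,

$$\varpi\{t_\omega<t\}\ge\frac{c\gamma^2}n\sum_{y_i=j}\int_0^t\lambda_iA_i\ge c\gamma^2M_t^2.$$

Together with $\langle\mathbf e,x_\omega\rangle\ge c$ and (D.4), this gives $\mathbf e^\top(W_l(t)-W_l(0))\mathbf e\ge c\gamma^2M_t^2$ for $t\ge1$. For $v$, the same computation applies with $\langle\mathbf e,\phi_{L,z_i}\rangle\ge c\|a_i\|$.

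**The largest norm.** Let $B_*$ be the largest norm of an upper layer at time $t$, and let $\Pi$ project onto the span of the training patches. By (A.1) and (A.4), both $\|W_1\|_F^2-\|v\|^2$ and $W_1(I-\Pi)$ are constant in time. Since $W_1=\gamma U/\sqrt n$, Lemma B.1 gives $\|W_1(0)\Pi\|_F\le C\gamma s_0\le1$. Hence $\|W_1\Pi\|_F\le\|v\|\le B_*$, and

$$\frac1n\sum_iy_if(x_i)\le1+\frac{B_*^L}n\sum_i\|a_i\|\le1+\frac{2B_*^{L+1}}\gamma.$$

By Jensen's inequality and Lemma D.1(3), the left side is at least $M_t-C_L$ for $t\ge C$. Thus $B_*\ge c_L(\gamma M_t)^{1/(L+1)}$. ∎

## F Proof of Theorem 3.3

Let $m$ be the common width, and put $B=4$ and $K=4^L$. Constants now depend only on $L$ unless stated otherwise.

**Lemma F.1.** There is $\varrho=\varrho(L)\in(0,1/2]$ with the following property. Let $0<\epsilon\le\varrho$ and $m\ge C(L,\epsilon)\log(n/\delta)$. With probability at least $1-\delta/2$, the upper layers have initial norm at most $3$, and every training patch satisfies:

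1. $|F_0(\hat a_z(0))|\le\epsilon$;
2. $\|g_z\|\ge1/4$ whenever $\hat a_z$ and all upper layers are within $\varrho$ of their initial values.

*Proof.* The norm bounds are standard. Fix a patch, normalize so that $\|\phi_1\|=1$, and consider the initial preactivations $h_l$. Each is a positive multiple of a standard Gaussian vector $X_l$. Conditionally on these preactivations,

$$W_l=\frac{h_l\phi_{l-1}^\top}{\|\phi_{l-1}\|^2}+\tilde W_l(I-\hat\phi_{l-1}\hat\phi_{l-1}^\top),$$

where the $\tilde W_l$ are independent copies of the initial matrices. Hence $b_L=Z_L/\sqrt m$ and

$$b_{l-1}=\frac{\langle v,\phi_L\rangle}{\|\phi_{l-1}\|}\hat\phi_{l-1}+\sqrt{\frac2m}\,\|\chi_l\|\,(I-\hat\phi_{l-1}\hat\phi_{l-1}^\top)Z_{l-1},$$

where each $Z_l$ is standard Gaussian and independent of the preactivations.

The norms $\|\phi_l\|$ concentrate at $1$, and $\langle v,\phi_L\rangle$ concentrates at $0$. By downward induction, $\|\chi_l\|$ concentrates at $2^{-1/2}$. Put $J=\varrho^{-2/3}$. For independent standard Gaussians, $\mathbb E[Z^2\mathbf 1\{|Z|>J|X|\}]\le4/(\pi J)$. By Bernstein's inequality, item 1 and the following bounds hold for all $l$, outside probability $Ce^{-c(L,\epsilon)m}$:

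$$|h_{l,r}|\ge\frac{|X_{l,r}|}{\sqrt m}\ \text{ for all }r,\qquad \|\chi_l\|\ge\frac12,\qquad \Big\|b_l-\frac{Z_l}{\sqrt m}\Big\|\le\epsilon,$$

$$\frac1m\sum_rZ_{l,r}^2\mathbf 1\{|Z_{l,r}|>J|X_{l,r}|\}\le\frac2J.$$

Now perturb as in item 2, and choose any new gate pattern. For $l\ge2$, let $I_l$ be the set of changed gates. Let $I_1$ be the set of coordinates that leave the support of $a_z$. On $I_l$, each $|h_{l,r}|$ is at most the change in that coordinate of the preactivation, or of $\hat a_z$ when $l=1$. Thus $m^{-1}\sum_{r\in I_l}X_{l,r}^2\le C\varrho^2$, and

$$\|b_l|_{I_l}\|\le\epsilon+(2/J+CJ^2\varrho^2)^{1/2}\le C\varrho^{1/3}.$$

By downward induction, each $b_l$ changes by at most $C\varrho^{1/3}$. This bound survives averaging over patterns. Hence $\|g_z\|\ge1/2-C\varrho^{1/3}\ge1/4$ for small $\varrho$. Take a union bound over the $n+4$ patches. ∎

Put $c_0=\varrho/(100K)$, and fix $\epsilon$ sufficiently small compared with $c_0$. Give each noise patch its observed label and each signal patch its clean label. Define

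$$\Xi_z(t)=K\int_0^t\Big(\frac{\|\zeta_z\|}{\|a_z\|}+V\Big).$$

**Lemma F.2.** Let $z$ have label $y$. Suppose that $a_z\ne0$ and $r=y\rho_z\|z\|^2\ge0$ on $[0,\tau]$, and that $\Xi_z(\tau)\le\epsilon$. Then on $[0,\tau]$,

$$\|g_z\|\ge c_0,\qquad \|a_z\|\ge\tfrac12\|a_z(0)\|,\qquad yF_t(a_z)\ge-\|a_z(0)\|.$$

*Proof.* Put $u(t)=\int_0^tr/\|a_z\|$ and $u_0=\varrho/(2K)$. By Lemma A.1, $E$ decreases by at most $\epsilon$ over any time interval. In particular, $E\ge-2\epsilon$.

While $u\le u_0$, the direction $\hat a_z$ has moved by at most $Ku_0+\epsilon\le\varrho$, so $\|g_z\|\ge1/4$. If also $E\le1/8$, then $\|g^\perp\|^2\ge3/64$. Hence $E$ reaches $\min\{1/8,\,3u_0/64-2\epsilon\}$ by the time $u$ reaches $u_0$. From then on, $\|g_z\|\ge E\ge u_0/50=c_0$.

The derivative of $\log\|a_z\|$ differs from $E\dot u$ by at most $\|\zeta_z\|/\|a_z\|$. So $\log\|a_z\|$ never falls more than $\varrho$ below its initial value, and it stays within $\varrho$ of that value while $u\le u_0$. Since $E$ can be negative only in this initial phase, the remaining claims follow. ∎

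**Noise memorization.** Apply Lemma B.1 with sufficiently small $p_0$ and $\epsilon_0$. We may assume $\gamma M_T\le\epsilon_0$. Write $a_i=a_{z_i}$ and $C_2=100/c_0^2$. Let $\tau$ be the first time at which, for some $i$,

$$(1+t)\lambda_i=C_2,\qquad\text{or}\qquad \Xi_{z_i}=\epsilon,\qquad\text{or}\qquad \|a_i\|=\tfrac14\|a_i(0)\|.$$

Set $\tau=T$ if this does not happen earlier.

On $[0,\tau]$ the upper layers have norm at most $4$, and $A_i\le C_2M_t$. By (A.1), $\|a_i\|\le Cs_t$, and signal features have norm at most $C(s_0+\kappa M_t)$. Also

$$\|\zeta_{z_i}\|\le\frac{C\beta}{1+t},\qquad V\le\frac{C\gamma^2s_t}{1+t}.$$

Put $q_i=y_iF_t(a_i)$. By (A.3), (A.4) and Lemma F.2,

$$\dot q_i=k_i\lambda_i+\frac{O(\epsilon_0)}{1+t},\qquad k_i=\|z_i\|^2\|g_{z_i}\|^2\in[c_0^2/2,\,2K^2].$$

Moreover, $|q_i(0)|\le1$, $q_i\ge-1$ and $|y_if(x_i)-q_i|\le1$. Hence $\lambda_ie^{q_i}\in[1/6,3]$. The quantity $Y=e^{q_i}/(1+t)$ satisfies

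$$(1+t)\dot Y=k_i\lambda_ie^{q_i}-(1+O(\epsilon_0))Y,$$

so it stays in $[c_0^2/24,\,12K^2]$. Therefore

$$\frac1{72K^2}\le(1+t)\lambda_i\le\frac{72}{c_0^2}<C_2.\tag{F.1}$$

It follows that $\dot q_i\ge c/(1+t)$, and so $K\|a_i\|\ge q_i\ge cM_t-Cs_0$. Lemma F.2 also gives $\|a_i\|\ge\|a_i(0)\|/2\ge cs_0$. Together these imply $\|a_i\|\ge cs_t$. Hence $\Xi_{z_i}\le C(\beta\Lambda+\epsilon_0^2)<\epsilon$. No stopping event occurs, and $\tau=T$.

Part 1 follows from (F.1). For part 3, note that $\|\phi_{l,z_i}(t)\|\ge q_i/K\ge c$ for $t\ge C$, while $\|\phi_{l,z_i}(0)\|\le Cs_0\le C\sqrt{n/d}$.

**Signal learning and test error.** Let $z$ be a signal patch with clean label $y$. Since $\cos\theta=0$, we have $\zeta_z=0$ and $\Xi_z\le C\epsilon_0^2$. By (F.1) and Lemma B.1(2), $r\ge c\kappa/(1+t)$ when $p_0$ is small. Lemma F.2 applies until $a_z$ vanishes, and shows that it never does. Thus

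$$\frac d{dt}\,yF_t(a_z)\ge c_0^2r-KV\|a_z\|.$$

Integration gives

$$y\Phi(z)\ge c\kappa M_t-C\epsilon_0^2(s_0+\kappa M_t)-Cs_0,$$

which is (E.1) for small $\epsilon_0$. The upper bound on the test error in Appendix E used only (E.1), the bound $A_i\le CM_t$ and the Lipschitz bound on $F_t$. All three hold here, which proves part 2. ∎

## References

- Allen-Zhu, Z., Li, Y. and Song, Z. (2019). A convergence theory for deep learning via over-parameterization. *ICML*.
- Aubin, J.-P. and Cellina, A. (1984). *Differential Inclusions*. Springer.
- Bartlett, P., Bubeck, S. and Cherapanamjeri, Y. (2021). Adversarial examples in multi-layer random ReLU networks. *NeurIPS*.
- Bartlett, P., Long, P., Lugosi, G. and Tsigler, A. (2020). Benign overfitting in linear regression. *PNAS*.
- Bickel, P., Kur, G. and Nadler, B. (2018). Projection pursuit in high dimensions. *PNAS*.
- Bolte, J. and Pauwels, E. (2021). Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Mathematical Programming*.
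- Cao, Y., Chen, Z., Belkin, M. and Gu, Q. (2022). Benign overfitting in two-layer convolutional neural networks. arXiv:2202.06526.
- Chen, Z., Yang, G., Zhao, Q. and Gu, Q. (2025). Global convergence and rich feature learning in $L$-layer infinite-width neural networks under $\mu$P parametrization. arXiv:2503.09565.
- Du, S., Hu, W. and Lee, J. (2018). Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. *NeurIPS*.
- Frei, S., Chatterji, N. and Bartlett, P. (2022). Benign overfitting without linearity. *COLT*.
- Hand, P. and Voroninski, V. (2018). Global guarantees for enforcing deep generative priors by empirical risk. *COLT*.
- Karhadkar, K., George, E., Murray, M., Montúfar, G. and Needell, D. (2024). Benign overfitting in leaky ReLU networks with moderate input dimension. arXiv:2403.06903.
- Kou, Y., Chen, Z., Chen, Y. and Gu, Q. (2023). Benign overfitting for two-layer ReLU convolutional neural networks. arXiv:2303.04145.
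- Lyu, K. and Li, J. (2020). Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*.
- Meng, X., Zou, D. and Cao, Y. (2023). Benign overfitting in two-layer ReLU convolutional neural networks for XOR data. arXiv:2310.01975.
- Montanari, A. and Zhou, K. (2022). Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv:2206.06526.
- Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- Shang, S., Meng, X., Cao, Y. and Zou, D. (2024). Initialization matters: on the benign overfitting of two-layer ReLU CNN with fully trainable layers. arXiv:2410.19139.
- Smith, H. (1995). *Monotone Dynamical Systems*. AMS.
- Xu, Z., Wang, Y., Frei, S., Vardi, G. and Hu, W. (2024). Benign overfitting and grokking in ReLU networks for XOR cluster data. *ICLR*.
- Yang, G. and Hu, E. (2021). Tensor programs IV: feature learning in infinite-width neural networks. *ICML*.
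- Yang, G., Simon, J. and Bernstein, J. (2023). A spectral condition for feature learning. Preprint.
- Zhu, Z., Liu, F., Chrysos, G., Locatello, F. and Cevher, V. (2023). Benign overfitting in deep neural networks under lazy training. arXiv:2305.19377.
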